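\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Lb}{\mathbf{L}}

\title{\bf Bounds and inference on optimal regimes\\ when patients compete for treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Superoptimal regimes use the treatment that a physician intends to give, and they can be guaranteed to improve on current practice despite unmeasured confounding. These guarantees presuppose that patients do not affect each other, which fails when treatment is scarce. We let treated patients interfere with each other and with later decisions in any way, through a state that need not be recorded. We assume that patients arrive as an exogenous Poisson process, and that untreated patients neither affect others nor are affected by later treatments. For every regime that only vetoes intended treatments, we point identify the outcome distribution of all patients who are not vetoed, and we derive sharp bounds on the value. No other regime can guarantee more than these regimes do. In some wards they provably outperform the physicians without any instrument for the patient's own treatment. If outcomes are binary and untreated outcomes do not depend on time or on the ward, the sharp bounds are those that use the entire unrecorded state as an instrument. They collapse to a point if the ward is sometimes closed. Finally, for random screening on covariates, with known constant arrival rates and exponential forgetting, we find the minimax rate for estimating the instrument-free lower bound from a single ward.
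\end{abstract}

\noindent{\it Keywords: Causal inference, Interference, Natural treatment values, Partial identification, Minimax estimation}

\section{Introduction}

Physicians act on more information than databases record. An analyst who wants to improve their decisions must therefore allow for unmeasured confounding. The analyst can also exploit it. The treatment that the physician intends to give, called the natural treatment value, carries some of the missing information, and superoptimal regimes take it as an input \citep{SLS24}. \citet{LSS24} derived bounds on the values of such regimes. They also proposed a conventionality criterion, which overrides the physician only when the bounds prove that doing so helps. It is guaranteed to do at least as well as current practice.

Their main application is admission to an intensive care unit (ICU), with bed occupancy as the instrument \citep{Keele20}. This application exposes a difficulty. Occupancy predicts admission because beds are scarce, so one patient's treatment changes the care of the next. A new regime changes the instrument, the natural treatment values of later patients, and the strain on the unit. The guarantee, which is derived for patients who do not interfere, then no longer applies. In Section~\ref{sec:icu} we give an example with a valid instrument in which the conventionality criterion reduces survival by $60\%$.

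We therefore ask which regimes can be guaranteed to improve outcomes when there is both unmeasured confounding and interference. We do not model the interference, because much of what transmits it, such as the acuity of the current occupants or the fatigue of the staff, is itself unrecorded.

\subsection{Our contribution}

Our results rest on one observation. From the point of view of the ward, a patient who is denied treatment is like a patient who never arrived, and whether a patient arrives is a matter of chance. We formalize this by assuming exogenous Poisson arrivals, and that untreated patients neither affect others nor are affected by later treatments. Confounding, and interference from treated patients, are unrestricted. We obtain four results.

First, consider the regimes that may veto an intended treatment but never impose one. They may use the whole recorded history, including the natural values of patients vetoed earlier. Their consequences for everyone except the vetoed patients are point identified, which gives sharp bounds on their values. No regime of any kind has a better guarantee than the supremum of these lower bounds (Theorem~\ref{thm:main}).

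Second, we give a conventionality criterion whose guarantee survives interference (Theorem~\ref{thm:criterion}). It can certify a strict improvement with no instrument for the patient's own treatment, which is impossible without interference.

Third, suppose that outcomes are binary and that untreated outcomes depend on the patient alone. Then the instrument need not be recorded. The arrival times and outcomes of refused patients determine the bounds that use the entire hidden state of the ward as an instrument, and these bounds are sharp (Theorem~\ref{thm:iv}). If the ward is sometimes closed, the value of a regime is point identified exactly when it almost surely imposes no treatment.

Fourth, we study estimation from one ward, for regimes that screen patients at random given their covariates. With known constant arrival rates and exponential forgetting, we determine the minimax rate for the lower bound of Theorem~\ref{thm:main} up to constant factors (Theorem~\ref{thm:rate}).

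\subsection{Relation to previous work}

The bounds of \citet{LSS24} use a subtraction identity for effects on the treated \citep{GD11}. Our Lemma~\ref{lem:key} applies that identity to many patients at once. \citet{LSS26} study time-varying natural values for independent patients, and propose identifying the superoptimal regime from an experiment with treatment, control and natural-course arms at every time. Here no experiment is run, and absent patients supply the control arm. With a recorded instrument, the interval in Theorem~\ref{thm:iv} has the form given by \citet{Manski90}; see also \citet{BP97}. What is new is that it is identified, and sharp, for an unrecorded state that responds to past treatments.

Regimes for limited resources have been studied by \citet{LvdL16}, \citet{Qiu21} and \citet{Sarvet23}. \citet{Li23} design experiments in queues. \citet{HLW25} show that optimal targeting compares a direct effect with a congestion threshold, given an observed Markov state and unconfounded treatment. Our criterion has a similar form without those two conditions, and its proof follows the performance difference argument of \citet{KL02}. Fluctuations in arrivals have been used to study hospital crowding \citep{Hoe22}. Reweighting or deleting Poisson arrivals is classical in simulation \citep{RW89,BV92}.

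The closest work to Theorem~\ref{thm:rate} is \citet{HW23}. They weight a fixed stretch of history in a partially observed Markov decision process, and obtain minimax rates in terms of mixing and worst-case overlap. We stop the weighting at a first passage time, and obtain the exponent for each specified screening regime.

\section{Data structure, estimands and basic properties}
\label{sec:data}

A ward is followed over $[0,T]$. Patient $i$ arrives at time $t_i$, with recorded covariates $L_i$ in a finite set $\mathcal L$ and unrecorded traits $U_i$. We encode $U_i$ as a uniform variable on $[0,1]$. The patient has a natural treatment value $A_i\in\{0,1\}$ and an outcome $Y_i\in[0,1]$. All other randomness, such as staffing, epidemics and the initial occupants, is collected in an unrecorded variable $\omega$. Spaces are standard Borel and functions are measurable. The \emph{state} of the ward is
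\[
W_t=\bigl(t,\ \omega,\ \text{the list of }(t_j,L_j,U_j)\text{ for patients treated before }t\bigr).
\]

\begin{assumption}[Exogenous arrivals]\label{as:arr}
The points $(t_i,L_i,U_i)$ form a Poisson process with intensity $\lambda_l(t)\,dt\,du$, independent of $\omega$. Each $\lambda_l$ is positive and bounded.
\end{assumption}

\begin{assumption}[Untreated patients leave no trace]\label{as:trace}
There are functions $\alpha,\zeta,\gamma_0,\gamma_1$, the same under every regime, such that:
\begin{enumerate}[(a)]
\item a patient $(t,l,u)$ has natural value $\alpha(W_t,l,u)$;
\item this patient has outcome $\gamma_0(W_t,l,u)$ if untreated, and $\gamma_1(W_T,t,l,u)$ if treated;
\item the recorded information about the ward at time $t$ is $Z_t=\zeta(W_t)$.
\end{enumerate}
\end{assumption}

The four functions and the law of $\omega$ are unknown and unrestricted, and we call a choice of them a \emph{ward}. Thus physicians may know the potential outcomes, and unrecorded severity may drift with $\omega$. A treated patient may block a bed, infect others or hasten their discharge. The record $Z_t$ may contain occupancy, or nothing at all.

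Write $X=((t_i,L_i))_i$ for the list of arrivals and $Z=(Z_t)_{t\le T}$. In the observed data every patient receives their natural value. We let $P$ be the law of $(X,Z,(A_i,Y_i)_i)$, and call a ward \emph{compatible} if it satisfies the stated assumptions and induces $P$.

\begin{definition}[Regime]
A regime $g$ assigns a treatment to each arriving patient. It may use that patient's arrival time, covariates and natural value, the same information and the assigned treatments for all earlier patients, the path of $Z$ so far, and an independent random seed. Its value is $\V(g)=\E^g\sum_iY_i$, where $\E^g$ is expectation under $g$.
\end{definition}

We write $g_{\mathbf{obs}}$ for the regime that always assigns the natural value. Under any other regime, natural values are counterfactual, because earlier overrides change $W_t$.

\section{Identification}

\subsection{Preliminary definitions}

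A patient is \emph{vetoed} if their natural value is $1$ and they are not treated. They are \emph{forced} if their natural value is $0$ and they are treated. They are \emph{refused} if their natural value is $0$ and they are not treated.

\begin{definition}[Veto regime]
A veto regime never forces a patient. It therefore assigns $(1-D_i)A_i$, where $D_i\in\{0,1\}$ is determined without the current natural value $A_i$. When $D_i=1$, we say that patient $i$ is \emph{screened out}.
\end{definition}

A veto regime treats a patient only when the physician is prepared to, so it never asks for a bed that does not exist. The \emph{identified set} of a parameter is its range over compatible wards, and bounds are \emph{sharp} if they are its endpoints.

\subsection{Identification results}

Fix a list $x$ of arrivals and a subset $J$ of its patients. Let $O_J=(Z,(A_i,Y_i)_{i\notin J})$. Consider the intervention that sets the arrivals to $x$, leaves the patients in $J$ untreated, and gives the others their natural values. Let $Q_{x,J}(\cdot)$ be the probability, under this intervention, that $O_J\in\cdot$ and that every patient in $J$ has natural value $1$. No vetoed patient appears in the data, but this measure is identified.

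\begin{lemma}\label{lem:key}
Under Assumptions \ref{as:arr} and \ref{as:trace}, for almost every $x$ and every $J$,
\begin{equation}\label{eq:Q}
Q_{x,J}(\cdot)=\sum_{K\subseteq J}(-1)^{|K|}\,
P\bigl(O_J\in\cdot,\ A_i=0\text{ for all }i\in K \bigm| X=x_{J^c\cup K}\bigr),
\end{equation}
where $x_{J^c\cup K}$ is $x$ with the patients in $J\setminus K$ deleted.
\end{lemma}

For a single veto, \eqref{eq:Q} starts from what happens when the patient is absent, and subtracts what happens when the patient is present and refused.

Let $\pi_g(x,J,o)$ be the probability, over its seed, that $g$ vetoes exactly the patients in $J$ along the record given by $x$, by $O_J=o$, and by natural values equal to $1$ on $J$. This is a known function. Under $\E^g$, we let $J$ denote the random set of vetoed patients.

\begin{theorem}[Sharp bounds and the best guarantee]\label{thm:main}
Suppose Assumptions \ref{as:arr} and \ref{as:trace} hold.
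\begin{enumerate}[(a)]
\item For every veto regime $g$, the law of $(X,J,O_J)$ is identified. For $\varphi\ge0$,
\begin{equation}\label{eq:id}
\E^g\varphi(X,J,O_J)=\E\sum_{J}\int\pi_g(X,J,o)\,\varphi(X,J,o)\,Q_{X,J}(do).
\end{equation}
\item For every veto regime $g$, the identified set of $\V(g)$ is
\[
\bigl[\Lb(g),\ \Lb(g)+\E^g|J|\bigr],\qquad\text{where }\ \Lb(g)=\E^g\sum_{i\notin J}Y_i .
\]
\item There is a single compatible ward in which every veto regime has value $\Lb(g)$, and every other regime is weakly outperformed by a veto regime. Hence, with infima over compatible wards,
\[
\sup_{\text{all }g}\ \inf\ \V(g)\;=\;\inf\ \sup_{\text{all }g}\ \V(g)\;=\;\sup_{\text{veto }g}\Lb(g).
\]
\end{enumerate}
\end{theorem}

The width in (b) is the expected number of vetoes, which is the worst-case width one would have without interference. However far the consequences of a veto spread, they add nothing to it. By (c), maximizing the identified functional $\Lb$ solves the maximin problem over all regimes, to any accuracy if the supremum is not attained. This conclusion does not require forced treatments to harm the ward. In the least favourable ward that we construct, forced patients affect nobody else.

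Hidden surges in the arrival rate can be accommodated if some patients are never candidates for treatment.

\begin{proposition}\label{prop:surge}
Replace Assumption \ref{as:arr} by the following. Given $\omega$ and the past, patients arrive with intensity $\rho(W_t)\lambda_l(t)\,dt\,du$. Here each $\lambda_l$ is positive and bounded, and the unknown function $\rho$ is bounded away from $0$ and $\infty$. Suppose Assumption \ref{as:trace} holds and that $\alpha(\cdot,l_0,\cdot)=0$ for a known $l_0\in\mathcal L$. Then the law of $(X,J,O_J)$ is identified under every veto regime, and parts (b) and (c) of Theorem~\ref{thm:main} hold.
\end{proposition}

\subsection{A decision criterion that protects against interference}

Let $H_t$ consist of $t$, the path of $Z$ up to $t$, and $(t_j,L_j,A_j)$ for $t_j<t$. Let $S=\sum_iY_i$. Write $\E_{t,l}$ for the observed expectation given that a patient with covariates $l$ arrives at $t$, and $(A,Y)$ for that patient's natural value and outcome. Define
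\begin{equation}\label{eq:G}
G(H_t,l)=\underbrace{\E(S\mid H_t)-\E_{t,l}(S-Y\mid H_t)}_{\text{cost to the other patients}}
\;-\;\underbrace{\E_{t,l}(AY\mid H_t)}_{\text{largest possible own benefit}} .
\end{equation}
Each term is a regression in the observed data.

\begin{definition}[Screening regime and congestion criterion]
A screening regime $s$ is a veto regime that screens out an arriving patient with probability $s(H_t,l)$. Here $H_t$ is formed after erasing all patients screened out earlier. The congestion criterion is the screening regime $s^*=I(G>0)$.
\end{definition}

\begin{theorem}\label{thm:criterion}
Under Assumptions \ref{as:arr} and \ref{as:trace}, every screening regime satisfies
\begin{equation}\label{eq:pd}
\Lb(s)-\V(g_{\mathbf{obs}})=\E^s\sum_iD_i\,G(H_{t_i},L_i).
\end{equation}
In particular, $\V(s^*)\ge\Lb(s^*)\ge\V(g_{\mathbf{obs}})$ in every compatible ward. The last inequality is strict if, with positive probability, some observed patient has $G>0$. Otherwise no screening regime guarantees a strict improvement.
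\end{theorem}

The guarantee accounts for all the changes that $s^*$ causes in the ward, although $G$ is computed under current practice. Without interference the cost in \eqref{eq:G} is zero, so $G\le0$ and no improvement can be certified. With interference, $G$ is positive for patients who are expected to cost others more than they could possibly gain.

\subsection{Veto regimes in practice}

Assumption \ref{as:trace} suits a treatment that is either given on arrival or replaced by care elsewhere. It fails if refused patients wait for a bed or are admitted later. It also fails if physicians change their behaviour because they have been overruled, although they may respond freely to the resulting change in the ward. Assumption \ref{as:arr} is more credible for emergencies than for scheduled cases. The two assumptions are jointly falsifiable, since the right side of \eqref{eq:Q} must be a nonnegative measure.

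\section{Case study: An instrument that need not be recorded}

Theorem~\ref{thm:main} leaves only the outcomes of vetoed patients unidentified. To learn about these, we impose the instrumental conditions on the untreated outcome alone.

\begin{assumption}[Exclusion for untreated patients]\label{as:iv}
Outcomes are binary, and $\gamma_0(w,l,u)=\gamma_0(l,u)$ does not depend on the state $w$.
\end{assumption}

This rules out drift in untreated risk given $L$. It still allows strain on the ward to affect treated patients directly. Let $\nu_l$ be the probability that $\gamma_0(l,U)=1$, and define
\[
p_{ly}(w)=\int_0^1 I\{\alpha(w,l,u)=0,\ \gamma_0(l,u)=y\}\,du,
\qquad b_{ly}=\operatorname{ess\,sup}\ p_{ly}(W_t).
\]
The essential supremum is over time and over the states that occur under $g_{\mathbf{obs}}$. The interval $[b_{l1},1-b_{l0}]$ is the bound of \citet{Manski90} on $\nu_l$ with the whole state $W_t$ as the instrument. We do not observe $W_t$. However, refused patients sample the physicians' behaviour in that state without disturbing it, and this is enough.

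\begin{theorem}\label{thm:iv}
Suppose Assumptions \ref{as:arr}--\ref{as:iv} hold.
\begin{enumerate}[(a)]
\item Each $b_{ly}$ is determined by $\lambda_l$ and by the law of the arrival times of refused patients with $L=l$ and $Y=y$.
\item The identified set of $(\nu_l)_{l\in\mathcal L}$ is $\prod_l[b_{l1},1-b_{l0}]$.
\item For every veto regime,
\begin{equation}\label{eq:Vnu}
\V(g)=\E^g\sum_i\bigl\{(1-D_i)Y_i+D_i\nu_{L_i}\bigr\},
\end{equation}
which is identified given $\nu$. The sharp lower bound $\Lb_{\mathrm{IV}}(g)$ is obtained at $\nu_l=b_{l1}$, and the sharp upper bound at $\nu_l=1-b_{l0}$.
\item Theorem~\ref{thm:main}(c) holds with $\Lb_{\mathrm{IV}}$ in place of $\Lb$. So does Theorem~\ref{thm:criterion}, after replacing the own benefit in \eqref{eq:G} by $\E_{t,l}(Y\mid H_t)-b_{l1}$.
\end{enumerate}
\end{theorem}

Say that the ward is \emph{sometimes closed} if, under $g_{\mathbf{obs}}$, it spends positive expected time in states where the physicians treat nobody. These times need not be recorded.

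\begin{corollary}\label{cor:closed}
Suppose Assumptions \ref{as:arr}--\ref{as:iv} hold and the ward is sometimes closed. Then $\V(g)$ is point identified if and only if $g$ almost surely forces no patient.
\end{corollary}

Part (a) of Theorem~\ref{thm:iv} is an identification statement, and we claim no estimation rate for $b_{ly}$. When closures are recorded, $\nu_l$ is simply the mean outcome of patients with $L=l$ who arrive during a closure.

\section{Estimation}

Independent copies of a ward are rarely available, so we consider one ward and let $T$ grow. Suppose the rates $\lambda_l$ are constant and known. For $r\in[0,1]^{\mathcal L}$, let $g_r$ screen out patients independently with probability $1-r_{L_i}$. Our target is $\theta=\Lb(g_r)/T$. Define
\[
R_i=Y_i\{1-(1-r_{L_i})A_i\}.
\]
Let $f_{t,l}(x)$ be the mean of $R$ for a patient $(t,l)$ under $g_{\mathbf{obs}}$, when the other arrivals are set to $x$. We need the ward to forget its past, but we do not need stationarity.

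\begin{assumption}[Forgetting]\label{as:mix}
For known constants $\delta>0$, $\Delta\ge0$ and $C\ge1$:
\begin{enumerate}[(a)]
\item $|f_{t,l}(x)-f_{t,l}(x')|\le Ce^{-\delta k}$ whenever $k\ge 0$ and $x,x'$ agree on $[t-k,t+\Delta]$;
\item $|\operatorname{Cov}(R_i,R_j\mid X)|\le Ce^{-\delta|t_i-t_j|}$ for all $i,j$.
\end{enumerate}
\end{assumption}

One can think of $\Delta$ as the length of follow-up. Put $v=\sum_l\lambda_l(1-r_l)$. For an interval $\mathcal I$, the likelihood ratio of arrival rates $r_l\lambda_l$ against $\lambda_l$ is
\[
\ell(\mathcal I)=e^{v|\mathcal I|}\prod_{t_j\in\mathcal I}r_{L_j}.
\]
Let $\psi(q)=\sum_l\lambda_l\{r_l^{\,q}-1+q(1-r_l)\}$. When $v>0$, this function increases on $[1,2]$ from $\psi(1)=0$. There is therefore a unique $p\in(1,2)$ with
\begin{equation}\label{eq:root}
\psi(p)=\delta(2-p).
\end{equation}
We weight each patient's past over a window whose length depends on the data. With $B=T^{1/p}$, let
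\[
\tau_t=\inf\bigl\{k\ge0:\ e^{\delta k}\ell([t-k,t))\ge B\bigr\},
\]
and define
\[
w_t=Be^{-\delta\tau_t}\,I(\tau_t\le t)\ \ell\bigl((t,\min(t+\Delta,T)]\bigr),
\qquad
\hat\theta=\frac1T\sum_iw_{t_i}R_i .
\]

\begin{theorem}[Minimax rate]\label{thm:rate}
Fix known constant rates $\lambda_l$, and a vector $r$ that is neither identically $0$ nor identically $1$. Let $\mathcal M_T$ be the set of wards satisfying Assumptions \ref{as:arr}, \ref{as:trace} and \ref{as:mix}. There are constants $c_1,c_2>0$, depending only on $(\lambda,r,\delta,\Delta,C)$, such that for all large $T$,
\[
c_1T^{-(1-1/p)}\le\inf_{\tilde\theta}\sup_{\mathcal M_T}\E|\tilde\theta-\theta|
\le\sup_{\mathcal M_T}\E|\hat\theta-\theta|\le c_2T^{-(1-1/p)} .
\]
The infimum is over all estimators based on the record of one ward.
\end{theorem}

If every $r_l$ is $0$ or $1$, the exponent is $\delta/(2\delta+v)$, the continuous-time analogue of the rate of \citet{HW23}. If some $r_l$ lies in $(0,1)$, strict convexity gives $\psi(p)<(p-1)\psi(2)$. The exponent then exceeds $\delta/\{2\delta+\psi(2)\}$, which is what balancing bias and variance gives for a window of fixed length. As the screening probabilities tend to zero, the exponent approaches $1/2$, with a deficit of the order of their square. Cautious regimes can thus be evaluated at nearly the parametric rate.

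\section{Admission to an ICU with one bed}
\label{sec:icu}

Consider a hypothetical ICU with one bed. Two recorded types of patient each arrive at a rate of one per day, and nobody survives without admission. When the bed is occupied, nobody is admitted. When it is free, the physicians act as follows.
\begin{itemize}
\item They admit every patient of type 1. These patients stay one day and survive.
\item They admit half of the patients of type 2, using unrecorded information. These patients stay four days and survive with probability $0.2$. The other half would stay twelve days and die.
\end{itemize}
By the renewal reward theorem, the long-run number of survivors per day is $m/(1+d)$. Here $m$ and $d$ are the expected numbers of survivors and of bed-days admitted per day while the bed is free. Under current practice, $m=1.1$ and $d=3$, so the bed is free a quarter of the time.

Occupancy is a valid instrument in the usual sense. The Balke--Pearl lower bounds on survival under admission are at least $1$ for type 1 and $0.1$ for type 2. The observed survival probabilities are $0.25$ and $0.025$. The superoptimal conventionality criterion of \citet{LSS24} therefore recommends admitting everyone, which can only be done when the bed is free. The consequences are as follows.

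\begin{center}
\begin{tabular}{lccc}
\hline
Regime & $m$ & $d$ & Survivors per day\\
\hline
Current practice & $1.1$ & $3$ & $0.275$\\
Conventionality criterion, applied when the bed is free & $1.1$ & $9$ & $0.110$\\
Veto type 2, and otherwise follow the physician & $1$ & $1$ & $0.500$\\
\hline
\end{tabular}
\end{center}

The second row does not contradict \citet{LSS24}, whose model excludes interference, but it shows what that exclusion can cost. In the third row, all survivors are patients who were not vetoed, so $\Lb(g)/T\to0.5$. Theorem~\ref{thm:main} certifies this gain from the observed law, without knowledge of the mechanism just described and without Assumption~\ref{as:iv}.

\section{Future directions}

We have identified the best guarantee over all history-dependent regimes, but our rate concerns a specified regime $g_r$. How fast a nearly maximin history-dependent regime can be learned remains open. Exclusion restrictions on treated outcomes and lengths of stay would shrink the model, and could make some forced treatments certifiable. Waiting lists require new arguments, because a patient who waits leaves a trace.

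\begin{thebibliography}{99}\small

\bibitem[Balke and Pearl(1997)]{BP97}
Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. \emph{Journal of the American Statistical Association} 92.

\bibitem[Br\'emaud(1981)]{Bremaud81}
Br\'emaud, P. (1981). \emph{Point Processes and Queues: Martingale Dynamics}. Springer.

\bibitem[Br\'emaud and V\'azquez-Abad(1992)]{BV92}
Br\'emaud, P. and V\'azquez-Abad, F. J. (1992). On the pathwise computation of derivatives with respect to the rate of a point process: the phantom RPA method. \emph{Queueing Systems} 10.

\bibitem[Geneletti and Dawid(2011)]{GD11}
Geneletti, S. and Dawid, A. P. (2011). Defining and identifying the effect of treatment on the treated. In \emph{Causality in the Sciences}. Oxford University Press.

\bibitem[Hoe(2022)]{Hoe22}
Hoe, T. P. (2022). Does hospital crowding matter? Evidence from trauma and orthopedics in England. \emph{American Economic Journal: Economic Policy} 14.

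\bibitem[Hu et al.(2025)]{HLW25}
Hu, Y., Li, S. and Wager, S. (2025). Optimal targeting in dynamic systems. arXiv preprint.

\bibitem[Hu and Wager(2023)]{HW23}
Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. \emph{Annals of Statistics} 51.

\bibitem[Kakade and Langford(2002)]{KL02}
Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. \emph{International Conference on Machine Learning}.

\bibitem[Keele et al.(2020)]{Keele20}
Keele, L., Harris, S., Pimentel, S. D. and Grieve, R. (2020). Stronger instruments and refined covariate balance in an observational study of the effectiveness of prompt admission to intensive care units. \emph{Journal of the Royal Statistical Society A} 183.

\bibitem[Last and Penrose(2017)]{LP17}
Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

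\bibitem[Laurendeau et al.(2024)]{LSS24}
Laurendeau, J. D., Sarvet, A. L. and Stensrud, M. J. (2024). Improved bounds and inference on optimal regimes. arXiv:2404.11510.

\bibitem[Laurendeau et al.(2026)]{LSS26}
Laurendeau, J. D., Sarvet, L. and Stensrud, M. J. (2026). Optimal sequential decision-making with initiation regimes. arXiv:2609.29844.

\bibitem[Li et al.(2023)]{Li23}
Li, S., Johari, R., Kuang, X. and Wager, S. (2023). Experimenting under stochastic congestion. arXiv:2302.12093.

\bibitem[Luedtke and van der Laan(2016)]{LvdL16}
Luedtke, A. R. and van der Laan, M. J. (2016). Optimal individualized treatments in resource-limited settings. \emph{International Journal of Biostatistics} 12.

\bibitem[Manski(1990)]{Manski90}
Manski, C. F. (1990). Nonparametric bounds on treatment effects. \emph{American Economic Review} 80.

\bibitem[Qiu et al.(2021)]{Qiu21}
Qiu, H., Carone, M., Sadikova, E., Petukhova, M., Kessler, R. C. and Luedtke, A. (2021). Optimal individualized decision rules using instrumental variable methods. \emph{Journal of the American Statistical Association} 116.

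\bibitem[Reiman and Weiss(1989)]{RW89}
Reiman, M. I. and Weiss, A. (1989). Sensitivity analysis for simulations via likelihood ratios. \emph{Operations Research} 37.

\bibitem[Sarvet et al.(2023)]{Sarvet23}
Sarvet, A. L., Wanis, K. N., Young, J. G., Hernandez-Alejandro, R. and Stensrud, M. J. (2023). Longitudinal incremental propensity score interventions for limited resource settings. \emph{Biometrics} 79.

\bibitem[Stensrud et al.(2024)]{SLS24}
Stensrud, M. J., Laurendeau, J. D. and Sarvet, A. L. (2024). Optimal regimes for algorithm-assisted human decision-making. \emph{Biometrika} 111.

\end{thebibliography}

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}

Appendix~\ref{app:facts} states three standard facts about point processes. Appendix~\ref{app:proofs} proves the results in the order in which they appear.

\subsection{Point processes}\label{app:facts}

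\emph{Mecke's formula} \citep[Chapter 4]{LP17}. If $N$ is a Poisson process with intensity measure $\mu$ and $F\ge0$, then
\[
\E\sum_{x\in N}F(x,N)=\int\E F(x,N\cup\{x\})\,\mu(dx).
\]
The same holds for sums over ordered pairs of distinct points, with two points inserted. In particular, $\E_{t,l}$ is the expectation after inserting a patient $(t,l)$ with an independent uniform $U$.

\emph{Likelihood} \citep[Chapters VI and VIII]{Bremaud81}. A marked point process on $[0,T]$ with bounded predictable intensity $\kappa$ has density $\exp(-\int\kappa)\prod_i\kappa(x_i)$ at the time-ordered list $(x_i)$.

\emph{Cox processes} \citep[Chapter 13]{LP17}. If a point process is Poisson with intensity measure $M$ given a finite random measure $M$, then its law determines the law of $M$.

\subsection{Proofs}\label{app:proofs}

\subsubsection{Proof of Lemma \ref{lem:key}}

Fix $K\subseteq J$, and run two systems with the same $\omega$ and the same $U_i$. The first is the intervention that defines $Q_{x,J}$. The second has arrivals $x_{J^c\cup K}$ and gives everyone their natural value. By Assumption~\ref{as:arr}, the second has law $P(\cdot\mid X=x_{J^c\cup K})$.

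Patients in $J\setminus K$ enter the treated list in neither system. By induction over arrivals, the two lists agree until a patient in $K$ has natural value $1$. Hence the event $\{A_i=0\text{ for all }i\in K\}$ is the same in both systems. On this event the states agree at all times, so $O_J$ is the same by Assumption~\ref{as:trace}. Now multiply the identity
\[
\prod_{i\in J}A_i=\sum_{K\subseteq J}(-1)^{|K|}\prod_{i\in K}(1-A_i)
\]
by $I(O_J\in\cdot)$, and take expectations in the first system. This gives \eqref{eq:Q}.

The conditional laws are determined by $P$ outside a null set of lists. For each number of arrivals, the law of $X$ is equivalent to Lebesgue measure on ordered times multiplied by counting measure on covariates. By Fubini's theorem, almost every $x$ has all its sublists outside that null set. \qed

\subsubsection{Proof of Theorem \ref{thm:main}}

(a) Fix $\omega$ and all the patients, and run the intervention that defines $Q_{X,J}$. The regime $g$ vetoes exactly $J$ if and only if every patient in $J$ has natural value $1$ in this run and $g$ makes the same assignments along it. In that case the two runs coincide. Average over the seed, then over $\omega$ and the $U_i$, and sum over $J$. This gives \eqref{eq:id}. The argument also applies with the seed fixed, so the joint law with the seed is identified too.

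(b) The bounds are valid because $Y_i\in[0,1]$, and they are identified by (a). For $c\in[0,1]$, redefine $\gamma_0(w,l,u)=c$ wherever $\alpha(w,l,u)=1$. These values are never used under $g_{\mathbf{obs}}$, so the new ward is compatible. In it, every veto regime has value $\Lb(g)+c\,\E^g|J|$.

(c) Start from the ward with $c=0$. Given a treated list, \emph{clean} it by scanning in time order and deleting each patient whose natural value, computed from the list retained so far, is $0$. Define a new ward by evaluating $\alpha,\zeta,\gamma_0,\gamma_1$ on the cleaned list, and by giving deleted patients the treated outcome $0$. Under a veto regime nobody is deleted. The new ward is therefore compatible, and each veto regime still has value $\Lb(g)$.

For an arbitrary regime $g$, define a veto regime $g^\circ$ as follows. It runs $g$ and reports to $g$ that all its assignments were carried out, but it leaves untreated every patient whom $g$ would force. Couple $g$ and $g^\circ$ in the new ward, with the same $\omega$, patients and seed. Their cleaned lists agree at all times, so their records $Z$ and natural values agree. Their outcomes also agree, except that forced patients have outcome $0$ under $g$. Thus $\V(g)\le\V(g^\circ)=\Lb(g^\circ)$ in this ward. It follows that
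\[
\sup_{\text{veto }g}\Lb(g)\le\sup_g\inf\V(g)\le\inf\sup_g\V(g)\le\sup_{\text{veto }g}\Lb(g). \tag*{\qed}
\]

\subsubsection{Proof of Proposition \ref{prop:surge}}

Since $W_t$ includes $t$, we may normalize so that $\E\rho(W_t)=1$ under $g_{\mathbf{obs}}$. Then $\lambda_l$ is the observed mean arrival intensity, so it is identified. Given $\omega$ and any deterministic treatment rule, the patients have density
\[
\prod_i\lambda_{l_i}(t_i)\times\Bigl[\exp\Bigl\{-\int_0^T\rho(W_t)\sum_l\lambda_l(t)\,dt\Bigr\}\prod_i\rho(W_{t_i})\Bigr].
\]
The bracket depends on untreated patients only through their arrival times. Let $\tilde P_x$ be $P(\cdot\mid X=x)$ multiplied by the observed density of $X$ at $x$ and divided by $\prod_i\lambda_{l_i}(t_i)$. This identified measure is the law of the run with arrivals $x$, weighted by the bracket.

Repeat the proof of Lemma~\ref{lem:key}, but give the patients in $J\setminus K$ covariate $l_0$ instead of deleting them. They are untreated in both systems, so the brackets agree whenever the treated lists agree. This identifies the bracket-weighted version of $Q_{x,J}$ from the measures $\tilde P$. Multiplying by $\pi_g\prod_i\lambda_{l_i}(t_i)$ and integrating over $x$ identifies the law of $(X,J,O_J)$. The proofs of (b) and (c) are unchanged, with $\rho$ also evaluated on the cleaned list. \qed

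\subsubsection{Proof of Theorem \ref{thm:criterion}}

In $\Lb(s)$, a patient who is screened out contributes $(1-A)\gamma_0(W_t,l,U)$, which is fixed on arrival. Every other patient contributes their outcome. Let $\sigma_t$ consist of $t$, $\omega$, and the triples $(t_j,L_j,U_j)$ of earlier patients who were not screened out. It determines both $W_t$ and $H_t$. With expectations under $g_{\mathbf{obs}}$, put
\[
\Gamma(\sigma_t,l)=\E(S\mid\sigma_t)-\E_{t,l}\{S-(1-A)Y\mid\sigma_t\}.
\]
This is the change in the expected total contribution from screening out a patient $(t,l)$, when the physicians are followed afterwards. Since $S-(1-A)Y=(S-Y)+AY$, we have $\E\{\Gamma(\sigma_t,l)\mid H_t\}=G(H_t,l)$.

Let $s_k$ follow $s$ until $k$ patients have been screened out, and then follow the physicians. Thus $s_0=g_{\mathbf{obs}}$. The regimes $s_k$ and $s_{k-1}$ agree until the $k$th patient whom $s$ screens out. That patient's $U$ and all later arrivals are independent of the past and of the screening decision. Hence $\Lb(s_k)-\Lb(s_{k-1})$ is the expectation under $s$ of $\Gamma$ at that patient, taken as zero if there is no such patient. The number of arrivals has finite moments, so we may sum over $k$. With Mecke's formula this gives
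\begin{equation}\label{eq:tel}
\Lb(s)-\V(g_{\mathbf{obs}})=\int_0^T\sum_l\lambda_l(t)\,\E^s\{s(H_t,l)\Gamma(\sigma_t,l)\}\,dt .
\end{equation}

Given $\omega$, patients who are not screened out arrive with intensity $\lambda_l(t)\{1-s(H_t,l)\}\,dt\,du$. The law of $\sigma_t$ under $s$ therefore has density
\[
\prod_{t_j<t}\{1-s(H_{t_j},L_j)\}\ \exp\Bigl\{\int_0^t\sum_l\lambda_l(t')\,s(H_{t'},l)\,dt'\Bigr\}
\]
with respect to its law under $g_{\mathbf{obs}}$. This density is a function of $H_t$ alone. We may thus replace $\Gamma$ by $G$ in \eqref{eq:tel}, which proves \eqref{eq:pd}.

Under $s^*$, every term with $D_i=1$ in \eqref{eq:pd} is positive. The regime agrees with $g_{\mathbf{obs}}$ until it first screens someone out, and this gives the claim about strictness. If instead $G\le0$ almost everywhere under $g_{\mathbf{obs}}$, the density above shows that the same holds under every $s$. Then $\Lb(s)\le\V(g_{\mathbf{obs}})$, and $\Lb(s)$ is attained in a compatible ward by Theorem~\ref{thm:main}. \qed

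\subsubsection{Proof of Theorem \ref{thm:iv}}

(a) Work under $g_{\mathbf{obs}}$ and condition on $\omega$. The joint density of the treated list and the refused list is proportional to
\[
\prod_{i\text{ treated}}\lambda_{l_i}(t_i)\,I\{\alpha(W_{t_i},l_i,u_i)=1\}\ \prod_{i\text{ refused}}\lambda_{l_i}(t_i)\,I\{\alpha(W_{t_i},l_i,u_i)=0\}.
\]
The states depend only on $\omega$ and the treated list. Given these, the density is a product over refused patients, who therefore form a Poisson process with intensity $\lambda_l(t)I\{\alpha(W_t,l,u)=0\}\,dt\,du$. The arrival times of those with $L=l$ and $Y=y$ thus form a Cox process directed by
\[
M(dt)=\lambda_l(t)\,p_{ly}(W_t)\,dt .
\]
Its law determines the law of $M$. Finally, $b_{ly}$ is the least constant $b$ such that $M(dt)\le b\,\lambda_l(t)\,dt$ almost surely.

(b) For every $w$ we have $p_{l1}(w)\le\nu_l$ and $p_{l0}(w)\le1-\nu_l$, so the bounds are valid. Conversely, take any $\nu'$ in the product of intervals, and write $\nu'_{l1}=\nu'_l$ and $\nu'_{l0}=1-\nu'_l$. We construct a compatible ward with $\nu=\nu'$.

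Split each patient's uniform variable into three independent uniforms $(u^1,u^2,u^3)$. Let the untreated outcome be $y=I(u^1<\nu'_l)$. The new ward computes from its treated list a surrogate state $w$ of the original ward, recursively as follows.
\begin{itemize}
\item A patient has natural value $0$ if and only if $u^2<p_{ly}(w)/\nu'_{ly}$, where a ratio with zero denominator is set to $0$.
\item If a patient with natural value $1$ is treated, $u^3$ is used to draw $\tilde u$ uniformly from $\{u:\alpha(w,l,u)=1\}$, or from $[0,1]$ if this set is null. The surrogate list gains $(t,l,\tilde u)$.
\item Forced patients are left out of the surrogate list and have outcome $0$.
\end{itemize}
The record $Z$ and the other treated outcomes are computed from the surrogate state and traits, using the original $\zeta$ and $\gamma_1$. This ward satisfies Assumptions~\ref{as:arr}--\ref{as:iv} with $\nu=\nu'$.

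Suppose that $p_{ly}(w)\le\nu'_{ly}$ for all $l$ and $y$. Then an arrival with covariates $l$ is refused with outcome $y$ with probability $p_{ly}(w)$. Otherwise the arrival is treated, and $\tilde u$ has the original conditional law of $U$. The transition at $w$ is thus the same as in the original ward. By the definition of $b_{ly}$ and Mecke's formula, almost surely every arrival in the original ward finds such a state. By induction over arrivals, the two observed laws coincide.

(c) The indicator $D_i$ is determined by the past, the seed and $(t_i,L_i)$, so $U_i$ is uniform given these. When $D_i=1$, we have $Y_i=\gamma_0(L_i,U_i)$, with conditional mean $\nu_{L_i}$. This proves \eqref{eq:Vnu}. Patients with $D_i=0$ are not vetoed, so Theorem~\ref{thm:main}(a), applied jointly with the seed, identifies the right side given $\nu$. It is affine and nondecreasing in each $\nu_l$, and sharpness follows from (b).

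(d) Use the ward constructed in (b) with $\nu'_l=b_{l1}$. In it, every veto regime has value $\Lb_{\mathrm{IV}}(g)$, and forced patients have outcome $0$ and affect nobody. The comparison of $g$ with $g^\circ$ in the proof of Theorem~\ref{thm:main}(c) applies unchanged. For Theorem~\ref{thm:criterion}, repeat its proof with $b_{l1}$ as the contribution of a patient who is screened out. \qed

\subsubsection{Proof of Corollary \ref{cor:closed}}

In a closed state, $p_{l0}+p_{l1}=1$. Hence $b_{l0}+b_{l1}=1$, and $\nu$ is identified. In any ward, $g$ and $g^\circ$ agree until $g$ first forces a patient. The probability that this happens is therefore identified, by Theorem~\ref{thm:main}(a) applied to $g^\circ$ jointly with its seed. If it is zero, then $\V(g)=\V(g^\circ)$, which is identified by \eqref{eq:Vnu}. If it is positive, take the ward constructed in the proof of Theorem~\ref{thm:iv}(b), and change the outcome of forced patients from $0$ to $1$. Both wards are compatible, and their values differ by the expected number of forced patients, which is positive. \qed

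\subsubsection{Proof of Theorem \ref{thm:rate}}

Write $\E_1$ and $\E_r$ for expectations over Poisson arrivals with rates $\lambda_l$ and $r_l\lambda_l$, and $P_r$ for the corresponding probability. For the analysis, extend the arrivals to negative times. This changes neither $w_t$ nor $f_{t,l}$. The symbol $\lesssim$ hides constants that depend only on $(\lambda,r,\delta,\Delta,C)$. Note that
\[
B^{1-p}=T^{-(1-1/p)},\qquad B^{2-p}/T=T^{-2(1-1/p)}.
\]

Under $g_r$, the patients who are not screened out form a Poisson process with rates $r_l\lambda_l$. A given patient contributes $Y$ to $\Lb(g_r)$ with probability $r_l$, and $(1-A)Y$ otherwise. The average of these two contributions is $R$. Mecke's formula therefore gives
\begin{equation}\label{eq:theta}
\theta=\frac1T\int_0^T\sum_l\lambda_l\,\E_rf_{t,l}(X)\,dt .
\end{equation}

\paragraph{Step 1: passage times.}
Fix $t$. Let $M_t(k)=e^{\delta k}\ell([t-k,t))$, and let $\tau_t(b)$ be the first $k$ with $M_t(k)\ge b$, for $b\ge1$. The process $M_t$ has no upward jumps, so it equals $b$ at $\tau_t(b)$ when this time is finite. Under $\E_1$ we have $\E_1\ell([t-k,t))^q=e^{k\psi(q)}$. By independent increments and \eqref{eq:root}, both
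\[
M_t(k)e^{-\delta k}\qquad\text{and}\qquad M_t(k)^pe^{-2\delta k}
\]
are martingales in $k$ with mean one. They are bounded up to $\tau_t(b)$, and they tend to zero if $\tau_t(b)=\infty$. Optional stopping gives
\begin{equation}\label{eq:pass}
\E_1e^{-\delta\tau_t(b)}=b^{-1},\qquad \E_1e^{-2\delta\tau_t(b)}=b^{-p}.
\end{equation}
For $1\le a\le b$, the strong Markov property at $\tau_t(a)$ then gives
\begin{equation}\label{eq:two}
\E_1e^{-\delta\tau_t(a)-\delta\tau_t(b)}=a^{-p}\cdot\frac ab=\frac{a^{2-p}}{ab}.
\end{equation}

Put $\bar w_t=Be^{-\delta\tau_t}$. On $\{\tau_t<\infty\}$ this is the likelihood ratio of the stopped past, and $w_t\le e^{v\Delta}\bar w_t$. By \eqref{eq:pass} and a change of measure,
\begin{equation}\label{eq:mom}
\E_1\bar w_t=1,\qquad \E_1\bar w_t^2=B^{2-p},\qquad \E_re^{-\delta\tau_t}=B^{1-p}.
\end{equation}
Moreover, $P_r(\tau_t>t)=\E_1\{\ell([0,t));\,\tau_t>t\}\le Be^{-\delta t}$, so
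\begin{equation}\label{eq:edge}
\int_0^TP_r(\tau_t>t)\,dt\le(1+\log B)/\delta .
\end{equation}

\paragraph{Step 2: overlapping windows.}
Insert patients at $t$ and at $t'=t+z$, where $z>0$. If $\tau_{t'}<z$, then $\bar w_{t'}$ depends only on arrivals in $(t,t')$, which are independent of $\bar w_t$. Hence, for any Borel set $\mathcal I\subseteq[0,z)$,
\begin{equation}\label{eq:short}
\E_1(\bar w_t\bar w_{t'};\,\tau_{t'}\in\mathcal I)=P_r(\tau_0\in\mathcal I).
\end{equation}
On $\{\tau_{t'}\ge z\}$, condition on the arrivals in $(t,t')$. Let $m\le B$ be the value of $M_{t'}(z)$, including the factor from the patient inserted at $t$. If $m=0$, then $\bar w_{t'}=0$. Otherwise $\tau_{t'}=z+\tau_t(B/m)$, and by \eqref{eq:two} the conditional mean of $\bar w_t\bar w_{t'}$ is
\[
e^{-\delta z}\,m\,\min(B,B/m)^{2-p}\le e^{-\delta z}m^{p-1}B^{2-p}.
\]
The inserted factor is at most one, so $\E_1m\le e^{\delta z}$. Since $0<p-1<1$, Jensen's inequality yields
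\begin{equation}\label{eq:long}
\E_1(\bar w_t\bar w_{t'};\,\tau_{t'}\ge z)\le B^{2-p}e^{-\delta(2-p)z}.
\end{equation}

\paragraph{Step 3: the upper bound.}
Let $\tilde f_{t,l}$ be $f_{t,l}$ evaluated after deleting the arrivals outside $[t-\tau_t,t+\Delta]$. By Assumption~\ref{as:mix}(a), $|f_{t,l}-\tilde f_{t,l}|\le Ce^{-\delta\tau_t}$. Write $w_i,f_i,\tilde f_i$ for the values at patient $i$, so that $f_i=\E(R_i\mid X)$. Decompose
\[
T\hat\theta=\sum_iw_i(R_i-f_i)+\sum_iw_i(f_i-\tilde f_i)+\sum_iw_i\tilde f_i=:S_1+S_2+S_3 .
\]
By \eqref{eq:short} and \eqref{eq:long}, $\E_1\bar w_t\bar w_{t'}\le1+B^{2-p}$. Assumption~\ref{as:mix}(b), Mecke's formula and \eqref{eq:mom} give
\[
\E S_1^2\le C\,\E\sum_{i,j}w_iw_je^{-\delta|t_i-t_j|}\lesssim TB^{2-p},
\qquad
\E|S_2|\lesssim TB^{1-p}.
\]
A change of measure gives $\E_1(w_t\tilde f_{t,l})=\E_r(\tilde f_{t,l};\,\tau_t\le t)$. By \eqref{eq:theta}, \eqref{eq:mom} and \eqref{eq:edge},
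\[
|\E S_3-T\theta|\lesssim TB^{1-p}+1+\log B .
\]

It remains to bound the variance of $S_3$. Put $\xi=w_t\tilde f_{t,l}$ and $\xi'=w_{t'}\tilde f_{t',l'}$, with $t'=t+z$. By Mecke's formula, $\operatorname{Var}S_3$ is the sum of two terms. The diagonal term is of order at most $TB^{2-p}$. The other is twice the integral over $t<t'$, summed over $l,l'$ with weights $\lambda_l\lambda_{l'}$, of $\E_1(\xi\xi')-\E_1\xi\,\E_1\xi'$. Both patients are inserted in the first expectation.

On $\{\tau_{t'}<z-\Delta\}$, the variable $\xi'$ depends only on arrivals after $t+\Delta$, while $\xi$ depends only on arrivals up to $t+\Delta$. Neither is affected by the other inserted patient. This event therefore contributes at most $\E_1\xi\,\E_1\xi'$. By \eqref{eq:short} and \eqref{eq:long}, its complement contributes at most
\[
e^{2v\Delta}\bigl\{P_r(z-\Delta\le\tau_0<z)+B^{2-p}e^{-\delta(2-p)z}\bigr\}.
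\]
The integral of this expression over $z>0$ is at most $e^{2v\Delta}[\Delta+B^{2-p}/\{\delta(2-p)\}]$. Thus $\operatorname{Var}S_3\lesssim TB^{2-p}$. Altogether,
\[
\E|\hat\theta-\theta|\lesssim\sqrt{B^{2-p}/T}+B^{1-p}+(1+\log B)/T\lesssim T^{-(1-1/p)}.
\]

\paragraph{Step 4: the lower bound.}
Fix $0<\eta\le1/4$. Consider two wards in which the physicians treat everyone, $Z$ is constant and $\gamma_0=0$. In these wards, treated patients have conditionally independent binary outcomes with means
\[
\tfrac12\pm\eta\,e^{-\delta\tau_{t_i}}I(\tau_{t_i}\le t_i),
\]
where $\tau_{t_i}$ is computed from the treated list. If two lists agree on $[t-k,t)$, the last terms for the two lists are either equal or both lie between $0$ and $\eta e^{-\delta k}$ in absolute value, with the same sign. Hence both wards belong to $\mathcal M_T$.

For $0\le a\le1/4$, the Kullback--Leibler divergence between Bernoulli laws with means $\frac12\pm a$ is at most $22a^2$. The arrivals have the same law in both wards. By \eqref{eq:pass}, the divergence between the two observed laws is at most
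\[
22\eta^2\sum_l\lambda_l\,TB^{-p}=22\eta^2\sum_l\lambda_l .
\]
Choose $\eta$ so that this is at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

In these wards $R_i=r_{L_i}Y_i$. By \eqref{eq:mom}, we also have $\E_r(e^{-\delta\tau_t};\,\tau_t\le t)\ge B^{1-p}-e^{-\delta t}$. Formula \eqref{eq:theta} therefore gives
\[
\theta_+-\theta_-\ge2\eta\Bigl(\sum_l\lambda_lr_l\Bigr)\Bigl(B^{1-p}-\frac1{\delta T}\Bigr).
\]
Since $r$ is not identically zero, this is at least a positive constant times $T^{-(1-1/p)}$ for large $T$. By the two-point inequality, every estimator has expected absolute error at least $(\theta_+-\theta_-)/4$ in one of the two wards. \qed

\end{document}
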